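# Differentially Private Release over Joins with Per-Query Sampling Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to answer many linear queries over a join of tables under differential privacy. Existing bounds for this problem give every query the same error, set by the size and sensitivity of the entire join. This is so even for a query that selects a small part of the join, or whose terms mostly cancel. We ask whether each query can instead be answered nearly within its own *sampling error*, the standard deviation of its answer when the tables are resampled.

We show that it can. For any fixed number of tables, our algorithm answers adaptively chosen queries with arbitrary real weights, each within a polylogarithmic factor of its sampling error. No assumption is made on the shape of the join. A variant releases a single synthetic dataset. A lower bound shows that for non-negative queries the sampling error is the right scale on every duplicate-free instance.

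## 1 Introduction

Under differential privacy (DP) [9], a curator can answer a very large family of linear queries over a table of $n$ records, each with error about $\sqrt n$ [15]. The table would already carry this much noise had its records been sampled at random. Ghazi, Hu, Kumar and Manurangsi [14] extended the result to joins, where one tuple can take part in many join results. Their error is about the geometric mean of the join size and its sensitivity.

That error is a property of the whole join, and every query pays it. Yet the queries of [14] weight each table separately. A query may therefore select a small piece of the join, avoid its heavy join values, or add up terms that cancel, and its sampling noise may be polynomially smaller than the common error. This raises the question studied here: can one private release answer every query over a join nearly within that query's own sampling error?

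### 1.1 Problem Definition

**Instances and Queries.** An instance $\mathbf I=(R_1,\dots,R_m)$ consists of tables $R_i:\mathbb D_i\to\mathbb Z^{\ge0}$ over disjoint finite domains. The number $m$ is a constant, and $n$ is a public upper bound on the total number of tuples. Let $\mathbb D=\prod_i\mathbb D_i$. A *query* is any $q:\mathbb D\to\mathbb R$, and its answer is
$$q(\mathbf I)=\sum_{\vec t\in\mathbb D}q(\vec t)\prod_i R_i(t_i).$$
The queries of [14] have the form $q(\vec t)=\rho(\vec t)\prod_iq_i(t_i)$, where $\rho$ is the join condition and $|q_i|\le1$. The query $\rho$ itself is called $\mathrm{count}$.

**DP Setting.** As in [14], neighboring instances differ by adding or removing one tuple. An algorithm is $(\epsilon,\delta)$-DP if the probability of any event on one instance is at most $e^\epsilon$ times its probability on a neighbor, plus $\delta$. For an interactive algorithm, this must hold for the transcript with every analyst.

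**Sampling Error.** A *face* $b$ is a set of domain elements with at most one from each table. Its *type* is the set of tables it meets, and $R(b)$ is the product of the multiplicities of its elements. The answer $q(\mathbf I)$ is a polynomial in the multiplicities, and $\partial_bq$ denotes its mixed partial derivative in the elements of $b$.

**Definition 1.1.** The *sampling error* $\mathrm{SE}_q(\mathbf I)$ is the standard deviation of the answer to $q$ when every $R_i(t)$ is replaced by an independent Poisson variable of mean $R_i(t)$.

The terms of the Taylor expansion of $q$ at $\mathbf I$ are uncorrelated, so
$$\mathrm{SE}_q(\mathbf I)^2=\sum_{b\neq\emptyset}R(b)\,(\partial_bq(\mathbf I))^2.\tag{1}$$

**Example 1.2.** Consider a duplicate-free two-table join with $N$ join values, each of degree $d$ in both tables. The bounds of [14] give every query error about $d^{3/2}\sqrt N$.

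- A query that fixes both non-join attributes computes an entry of a matrix product. Its sampling error is $\sqrt{3q(\mathbf I)}$, whatever $N$ and $d$ are.
- Suppose $q_1,q_2$ take values $\pm1$ and sum to $O(\sqrt d)$ in absolute value over the tuples of each join value. The answer can be as large as $Nd$, but the sampling error is $O(d\sqrt N)$.

**Notation.** We take $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$, and $k$ is the number of queries. Constants in $O(\cdot)$ depend only on $m$. The notation $\widetilde O(\cdot)$ also hides a factor $\big(\frac1\epsilon\log\frac{n|\mathbb D|k}{\epsilon\delta\beta}\big)^{c_m}$, where $c_m$ depends only on $m$.

### 1.2 Prior Work

Two results are closest to ours. The first handles joins, with one error for all queries. Here $\mathrm{RS}$ is the residual sensitivity [8] of the join size.

**Theorem 1.3 ([14]).** *For a fixed family of product queries over a join, there is an $(\epsilon,\delta)$-DP synthetic dataset that, with high probability, has error $\widetilde O\big(\sqrt{\mathrm{count}(\mathbf I)\,\mathrm{RS}(\mathbf I)}+\mathrm{RS}(\mathbf I)\big)$.*

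For hierarchical joins, [14] refines this bound by partitioning the instance according to degrees, and it leaves other joins open. The second result has a query-dependent error, but only for one table.

**Theorem 1.4 ([13]).** *For one table, a fixed family of $\{0,1\}$-valued queries and $\zeta\in(0,1/2)$, there is an $(\epsilon,\delta)$-DP synthetic dataset that, with high probability, has error $\zeta q(\mathbf I)+\widetilde O(1/\zeta)$ on each query $q$.*

Applying Theorem 1.4 to the join result multiplies its additive term by the sensitivity of the whole join. Variance-adaptive updates for one table appear in [1]. A single query over a join can be answered with error governed by its own sensitivity [6, 8, 19], but composition over $k$ queries loses a factor $\sqrt k$. The mechanism of [7] improves on composition, with noise scaled to the $\ell_2$-sensitivity of the entire workload. Feldman and Steinke [12] answer adaptive estimators within their sampling spread, using about $\sqrt k$ times more data.

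### 1.3 Our Results

**Theorem 1.5.** *There is an $(\epsilon,\delta)$-DP algorithm that answers $k$ adaptively chosen queries such that, on every instance $\mathbf I$, with probability at least $1-\beta$, every query $q$ is answered within error*
$$\widetilde O\big(\mathrm{SE}_q(\mathbf I)\big).$$
*It uses $\mathrm{poly}(n,|\mathbb D|,k,1/\epsilon,\log\frac1{\delta\beta})$ operations on real numbers.*

For $q\ge0$, let $\mathrm{DS}_q(\mathbf I)$ be the largest change in the answer caused by deleting one tuple. Each type contributes at most $q(\mathbf I)\,\mathrm{DS}_q(\mathbf I)$ to (1), so the error is
$$\widetilde O\Big(\sqrt{q(\mathbf I)\,\mathrm{DS}_q(\mathbf I)}\Big).$$
This is at most $\zeta q(\mathbf I)+\widetilde O(\mathrm{DS}_q(\mathbf I)/\zeta)$ for all $\zeta$ at once, which is the single-table trade-off of Theorem 1.4. Every query of [14] has $\mathrm{SE}_q\le\mathrm{SE}_{\mathrm{count}}$, so the bound of Theorem 1.3 is recovered as well. Example 1.2 shows two ways in which the gain is polynomial. These comparisons ignore the factors in $\widetilde O$, and ours are larger: we obtain $c_m=m^{O(m)}$.

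A synthetic dataset has to put weight on tuples that are absent from $\mathbf I$. We account for these by defining
$$\mathrm{SE}^+_q(\mathbf I)^2=\max_{c}\sum_{b\supseteq c,\ b\ne\emptyset}R(b\setminus c)\,(\partial_bq(\mathbf I))^2,$$
where $c$ ranges over all faces. The term $c=\emptyset$ is (1).

**Theorem 1.6.** *For any fixed family of $k$ queries, there is an $(\epsilon,\delta)$-DP algorithm that outputs $\mathbb F:\mathbb D\to\mathbb R^{\ge0}$ such that, with probability at least $1-\beta$, every $q$ in the family satisfies*
$$\Big|\sum_{\vec t}q(\vec t)\,\mathbb F(\vec t)-q(\mathbf I)\Big|=\widetilde O\big(\mathrm{SE}^+_q(\mathbf I)\big).$$
*In particular, if $q$ counts the join of a sub-instance $\mathbf I_q$ obtained by a selection on each table, then its error is $\widetilde O\big(\sqrt{\mathrm{count}(\mathbf I_q)\,\mathrm{RS}(\mathbf I_q)}+\mathrm{RS}(\mathbf I_q)\big)$.*

Thus one dataset gives each selection the bound that Theorem 1.3 would give if only the selected tuples existed. We complement these results with a lower bound.

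**Theorem 1.7.** *Let $q\ge0$ and let $\mathbf I$ be duplicate-free. There are at most $4n$ queries, each obtained from $q$ by a selection on one table, with the following property. If a $(1,0.1)$-DP algorithm answers all of them within error $\alpha$ with probability $0.9$ on every sub-instance of $\mathbf I$, then $\alpha=\Omega(\mathrm{SE}_q(\mathbf I))$.*

All these queries have sampling error at most $\mathrm{SE}_q(\mathbf I)$ on all these sub-instances, so Theorem 1.5 matches this bound.

## 2 Preliminaries

Proofs for this section are in Appendix A.

**Polynomials.** Replace a tuple $t$ of multiplicity $j$ by $(t,1),\dots,(t,j)$ in the domain $\mathbb D_i\times[n]$. This preserves neighbors, answers, $\mathrm{SE}$ and $\mathrm{SE}^+$. The instance is now a 0/1 vector $x$. Write $x^b=\prod_{t\in b}x_t$, and call $b$ *present* if $x^b=1$. Let $\Phi$ be the number of faces over the new domains.

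A *polynomial* is a sum $f=\sum_bf_bX^b$ over faces. We write $\mathrm{SE}(f)$ for the seminorm (1), and $\mathrm{sq}(f)=\sum_bf_b^2X^b$. We write $f\ge0$ if all coefficients are non-negative. For such $f$, let $\Delta(f)=\max_{b\neq\emptyset}\partial_bf(x)$, and note that for every type $T$,
$$\sum_{b\text{ of type }T}x^b\,\partial_bf(x)\le f(x).\tag{2}$$

**Tests.** Let $L=\ln\frac{\Phi k}{\epsilon\delta\beta}$ and $\Lambda=C_0L$, where $C_0$ is sufficiently large in terms of $m$. Constants in $O(\cdot)$ do not depend on $C_0$.

Our algorithm reads the data only through $\mathrm{Test}(s)$. Given a polynomial $s$, this returns YES with probability $1/(1+e^{-s(x)})$ and NO otherwise. A run is *good* if every YES has $s(x)\ge-\Lambda$ and every NO has $s(x)\le\Lambda$. Each test violates this with probability at most $e^{-\Lambda}$.

The next lemma charges each tuple only for the YES answers that depend on it. It is a version of individual and target charging [4, 17, 20].

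**Lemma 2.1.** *Suppose an algorithm makes a bounded number of tests, and on every input its run is good with probability at least $1-\delta/2$. Suppose that in every good run and for every domain element $t$, both $\max_s(\partial_ts(x))^2$ and $\sum_{s\text{ answered YES}}(\partial_ts(x))^2$ are at most $(\epsilon/16\Lambda)^2$. Then the algorithm is $(\epsilon,\delta)$-DP.*

**The Induction.** For $r=0,\dots,m$ we build two procedures for polynomials of degree at most $r$. In a good run, every call satisfies
$$|\mathrm{Est}(f)-f(x)|\le A_r\,\mathrm{SE}(f),\tag{3}$$
$$0\le\mathrm{Low}(f)\le f(x)\le2\,\mathrm{Low}(f)+A_r\,\Delta(f)\qquad(f\ge0).\tag{4}$$
For $r=0$ both procedures are exact, and we set $A_0=\Lambda/\epsilon$. Each $A_r$ will be a fixed power of $A_{r-1}$. Theorem 1.5 is (3) for $r=m$. From now on, all statements concern good runs.

The next two lemmas assume that (3) and (4) hold with constant $A\ge A_0$ for the calls involved.

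**Lemma 2.2.** *If $f\ge0$ and $\mathrm{Low}(\partial_cf)\le u$ for all faces with $|c|\ge j$, then $\partial_cf(x)\le2(1+A)^mu$ for all these faces.*

**Jets.** Let $\omega=A^3$. For vectors indexed by faces, define
$$\langle u,v\rangle_c=\sum_{b\supseteq c}x^{b\setminus c}u(b)v(b),\qquad \mathcal E(v)=\sum_bv(b)^2X^b.$$
Thus $\|v\|_c^2=\partial_c\mathcal E(v)(x)$. We omit the subscript when $c=\emptyset$. The *jet* of $f$ and its estimate are
$$J(f)=\big(\omega^{|b|}\partial_bf(x)\big)_b,\qquad \hat J(f)=\big(\omega^{|b|}\mathrm{Est}(\partial_bf)\big)_b.$$
The vectors $J^\circ(f)$ and $\hat J^\circ(f)$ are the same, with coordinate $\emptyset$ set to zero. The error in one derivative is controlled by the higher derivatives, so a whole jet is estimated with small *relative* error.

**Lemma 2.3.** *For every face $c$, $\|\hat J(f)-J(f)\|_c\le\|J^\circ(f)\|_c/A$. Hence $\|\hat J(f)\|_c^2$ is within a factor $2$ of $\|J(f)\|_c^2$, and the same holds for $J^\circ$.*

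## 3 Centering Algorithm

Fix $r\ge1$ and a set $E$ of $r$ tables, and call the faces of type $E$ *combinations*. In this section $A=A_{r-1}$, all faces have type contained in $E$, and Est and Low are called only in degree below $r$. Set
$$\omega=A^3,\quad\kappa=\omega^{-m},\quad K=\omega^{m^2+1},\quad W=(\Phi K)^8,\quad\eta=W^{-4}.$$
Note that $\omega^{2m}\le K$. We build the following procedure, which keeps its state between calls. Omitted proofs are in Appendix B.

**Theorem 3.1.** *Suppose each input $M$ is a polynomial whose monomials are combinations, with the promise that $\partial_c\,\mathrm{sq}(M)(x)\le1$ for every face $c$, including $\emptyset$. Then the procedure returns a polynomial $G$ such that $M-G$ has degree below $r$ and $|G(x)|+\mathrm{SE}(G)\le K^5$.*

### 3.1 Overview

**A First Attempt.** As in [15], keep a public model of the data, test it on each query, and update it when it is wrong. The number of updates grows with the largest table. All of these updates may involve the same tuples of a small table, and the privacy of those tuples is then lost.

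**A Second Attempt.** Model only the small table. A prediction is then a query of lower degree on the other tables, and the number of updates should depend only on the small table. However, the update direction now depends on the other tables and can only be estimated. Estimating each step lets the errors accumulate. Re-estimating the sum of all steps leaves a large error for the next query to exploit.

**Our Algorithm.** We learn from entire jets, so that estimation errors are relative, and we absorb those errors with a discounted binary tree. We do not know which table is small, or whether several tables should be modeled together. We therefore divide the combinations among cells with different models, and move a combination when one of its faces has been used too much. This plays the role of the degree partition in [14]. Repeatedly passing to a smaller active set is also an idea of [13].

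### 3.2 Cells

A *cell* is a pair $(S,d)$ with $\emptyset\ne S\subseteq E$ and depth $0\le d<d^*=\lfloor\log_2\Phi\rfloor+1$. It holds:

- a set of combinations;
- a set of *admitted* faces of type $S$;
- a set of *retired* faces;
- a *load* polynomial $\ell\ge0$, initially zero.

To *charge* a polynomial $w\ge0$, the cell adds $\kappa w$ to $\ell$. It then retires every non-empty face $c$ with $\mathrm{Low}(\partial_c\ell)\ge\omega^{|S|-|c|}$.

A combination that contains a retired face of type $T$ is forwarded to cell $(T,d+1)$, with ties broken arbitrarily. This applies both to current members and to later arrivals. At depth $d^*$ the combination is discarded. An arrival with no retired face stays in the cell. If its face $a$ of type $S$ is new, the cell admits $a$ and charges $X^a$. Initially all combinations arrive at $(E,0)$, one at a time.

**Centering.** Restricting $M$ to a cell can destroy cancellations. We restore them as in the Hoeffding decomposition [16]. Call a face *aligned* if its type contains $S$ or is disjoint from $S$. The procedure $\mathrm{Center}(M')$ starts from $F=M'$. It goes through the aligned faces $b$ with $0<|b|<r$ in order of decreasing size, and sets
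$$F\leftarrow F-\mathrm{Est}(\partial_bF)\,X^b.$$
Write the result as $F=F_1+F_0$, where the monomials of $F_1$ contain a face of type $S$ and those of $F_0$ avoid $S$.

### 3.3 Predictions

Each admitted face $a$ has a *stake* $h_a$, initially $1/\Phi$. It also has a current *phase*, which is a list $\phi_1,\dots,\phi_u$ of polynomials on $E\setminus S$, initially empty. Let $\theta_a$ be the sum of the list.

Split $[u]$ into dyadic blocks according to the binary expansion of $u$, as in [3, 10]. The *bet* of $a$ is the vector
$$y_a=h_a\sum_{\text{blocks }B}(1+1/A)^{-1-\log_2|B|}\ \hat J\Big(\sum_{i\in B}\phi_i\Big).\tag{5}$$
The jet of each block is estimated once, when the block is completed. Stakes will double after profitable phases, as in the reward-doubling method of [21].

Let $\phi=\sum_aX^a\partial_a\phi$, where the sum is over admitted faces. Its *prediction* and its *margin* are
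$$\Pi\phi=\sum_a\sum_b\omega^{|b|}y_a(b)\,X^b\partial_b\partial_a\phi,\qquad\mu(\phi)=\phi(x)-(\Pi\phi)(x).$$
The prediction is a public polynomial on $E\setminus S$. By definition,
$$\mu(\phi)=\sum_a\Big(x^a\,\partial_a\phi(x)-\langle y_a,J(\partial_a\phi)\rangle\Big).\tag{6}$$

The discount in (5) pays for the estimation errors.

**Lemma 3.2.** *Consider a phase $\phi_1,\dots,\phi_U$ with stake $h$ and $U\le2^{A/2-1}$. Let $v_u=J(\phi_u)$, and let $y^u$ be the bet just before $\phi_u$ is appended. Then*
$$\sum_u\langle y^u,v_u\rangle\ge h\Big(\tfrac14\big\|\textstyle\sum_uv_u\big\|^2-\tfrac12\sum_u\|v_u\|^2\Big).$$

*Proof.* Take $h=1$, and pad the phase with zeros to length $2^H$ with $H\le A/2$. Let $\lambda_j=(1+1/A)^{-j}$. For a dyadic block $B$, let $d_B=\sum_{u\in B}v_u$ and let $\hat d_B$ be its estimate. Blocks that were never completed contribute nothing, and for them we take $\hat d_B=d_B$.

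Set $\Gamma_B=0$ if $|B|=1$. If $|B|=2^j$ and its halves are $B_1,B_2$, set
$$\Gamma_B=\Gamma_{B_1}+\Gamma_{B_2}+\lambda_j\langle\hat d_{B_1},d_{B_2}\rangle.$$
By (5), the sum to be bounded is $\Gamma_{[2^H]}$. We claim that
$$\Gamma_B\ge\tfrac{\lambda_j}2\|d_B\|^2-\tfrac12\sum_{u\in B}\|v_u\|^2.$$
This is an equality for $j=0$. For $j\ge1$, Lemma 2.3 gives
$$\langle\hat d_{B_1},d_{B_2}\rangle\ge\langle d_{B_1},d_{B_2}\rangle-\tfrac1{2A}\big(\|d_{B_1}\|^2+\|d_{B_2}\|^2\big).$$
Since $\lambda_{j-1}-\lambda_j/A=\lambda_j$, the claim follows by induction. Finally, $\lambda_H\ge e^{-1/2}>1/2$. ∎

### 3.4 The Algorithm

On input $M$, we run Algorithm 1 in every cell, in order of increasing depth. We return the sum of the results, plus the part of $M$ on discarded combinations.

> **Algorithm 1:** $\mathrm{Cell}(M)$
>
> 1. Let $M'$ be the part of $M$ on the combinations now in the cell. Set $F\leftarrow\mathrm{Center}(M')$, $g\leftarrow\Pi F_1+F_0$ and $\hat v\leftarrow\hat J^\circ(g)$.
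> 2. *(Repair.)* If some face $c$, possibly empty, has $\mathrm{Low}(\partial_c\mathcal E(\hat v))\ge16K^2$, call
> $$\mathrm{Update}\Big(-\eta\sum_{b\supseteq c}\omega^{|b|}\hat v(b)\,X^b\partial_bF_1,\ \ \eta X^c\Big)$$
> and go to line 1.
> 3. *(Test.)* Set $\hat g\leftarrow\mathrm{Est}(g)$. For $\sigma=+1,-1$: if $\mathrm{Test}\big(\sigma(F-\hat g)/K^4-2\Lambda\big)$ is YES, call $\mathrm{Update}\big(\sigma F_1/K^2,\ \mathrm{sq}(M')\big)$ and go to line 1.
> 4. Return $F-\hat g$.

> **Algorithm 2:** $\mathrm{Update}(\phi,w)$
>
> 1. Charge $w$.
> 2. For every admitted face $a$:
>    - Append $\partial_a\phi$ to its phase, and set $\hat d\leftarrow\hat J(\theta_a)$.
>    - Retire $a\cup c$ for every $c\neq\emptyset$ with $\mathrm{Low}(\partial_c\mathcal E(\hat d))\ge A^{-2|c|}$.
>    - If $\mathrm{Low}(\mathcal E(\hat d))\ge1$, double $h_a$ and start an empty phase.

Repairs handle the case where the prediction $g$ has too large a sampling error to be evaluated. The model is then wrong about some derivatives, which can be detected in lower degree.

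The first two lemmas bound how much a cell uses each face.

**Lemma 3.3.** *At all times, $\partial_c\ell(x)\le4\omega^{|S|-|c|}$ for every face $c\ne\emptyset$. In particular, the polynomials $w$ charged in a cell satisfy $\sum_w\partial_cw(x)\le\omega^{2m}$.*

**Lemma 3.4.** *In line 1, $\|J^\circ(F)\|_c^2\le K^2\,\partial_c\,\mathrm{sq}(M')(x)\le K^2$ for every face $c$.*

**Lemma 3.5.** *The tests of all cells, over all sets $E$, satisfy the two bounds in Lemma 2.1.*

*Proof.* By Lemma 3.4, each test has $(\partial_ts(x))^2\le K^{-6}\,\partial_t\mathrm{sq}(M')(x)\le K^{-6}$. A YES charges $\mathrm{sq}(M')$, so by Lemma 3.3 the YES answers of one cell contribute at most $K^{-6}\omega^{2m}\le K^{-5}$. There are at most $4^md^*\le A_0$ cells in total, and $K\ge A_0^6$ in each. The sum is at most $A_0^{-29}\le(\epsilon/16\Lambda)^2$. ∎

**Error Analysis.** We must show that Algorithm 1 stops and that no present combination is discarded. The margin of an update always refers to the bets just before it.

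**Lemma 3.6.** *An update in line 2 has margin at least $\eta x^c$. An update in line 3 has margin at least $1$.*

**Lemma 3.7.** *Let $N$ be the number of present faces admitted by a cell. At all times:*

- *(a) $\|J(\theta_a)\|_c\le3A^{-|c|}$ for all admitted $a$ and all faces $c$;*
- *(b) the sum of all margins, plus $\frac1{40}\sum_ah_a$, is at most $O(NL)+\frac1{10}$;*
- *(c) the cell has made at most $W^5$ updates.*

**Lemma 3.8.** *No present combination is discarded.*

*Proof of Theorem 3.1.* Algorithm 1 stops by Lemma 3.7(c). Combinations move only to greater depth, so each monomial of $M$ occurs in exactly one summand of $G$. Hence $M-G$ has degree below $r$.

In line 4, both tests have answered NO, so $|F(x)-\hat g|\le3\Lambda K^4$. Also $\mathrm{SE}(F)\le K$ by Lemma 3.4. By Lemma 3.8, the discarded part has value zero and sampling error zero. Summing over at most $A$ cells gives the bound. ∎

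## 4 Removing the Promise

We now build Low and Est in degree $r$, keeping $A=A_{r-1}$.

Let $M$ be the degree-$r$ part of $f$, and suppose $\partial_c\,\mathrm{sq}(M)(x)\le\tau^2$ for all $c$. Apply Theorem 3.1 to the part of $M/\tau$ of each type, and let $G$ be $\tau$ times the sum of the results. Define $\mathrm{Est}_\tau(f)=\mathrm{Est}(f-G)$, which is a call in lower degree. With $B=2^mAK^5$,
$$|\mathrm{Est}_\tau(f)-f(x)|\le B\,(\tau+\mathrm{SE}(f)).\tag{7}$$

### 4.1 Non-negative Polynomials

Let $f\ge0$. Its constant term is public, so we may assume it is zero. Put
$$u=2(1+A)^m\max_{c\ne\emptyset}\mathrm{Low}(\partial_cf).$$
By Lemma 2.2, $\Delta(f)\le u\le2(1+A)^m\Delta(f)$. If $u=0$, then $f=0$. Otherwise scale $f$ so that $u=1$.

We maintain a bound $U\ge\max\{1,f(x)\}$, starting from $U=\Phi$. All coefficients of $f$ are at most $1$, so the promise holds with $\tau=\sqrt U$. By (2), $\mathrm{SE}(f)^2\le2^mU$. Hence $z=\mathrm{Est}_{\sqrt U}(f)$ has error at most $B_1\sqrt U$, where $B_1=2^{m+1}B$.

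Replace $U$ by $\max\{1,z+B_1\sqrt U\}$. This is still an upper bound, and it is at most $f(x)+U/2+2B_1^2$. After $\lceil\log_2\Phi\rceil$ rounds we have $U\le2f(x)+5B_1^2$.

Compute $z$ once more and return $\max\{0,z-B_1\sqrt U\}$. This value is at most $f(x)$, and it is at least
$$f(x)-U/4-4B_1^2\ge f(x)/2-6B_1^2.$$
Undoing the scaling gives (4) in degree $r$, with constant $A'=24B_1^2(1+A)^m$.

### 4.2 General Polynomials

We truncate at many scales, as in [6], and select a scale by Lepski's rule [18].

**Truncation.** For $\tau>0$, go through all faces $c$ in order of decreasing size, ending with $\emptyset$. If the current degree-$r$ part $M$ has $\mathrm{Low}(\partial_c\,\mathrm{sq}(M))>\tau^2$, delete all monomials of $M$ that contain $c$. Call the resulting polynomial $f^\tau$.

Deletions only decrease the derivatives of $\mathrm{sq}(M)$. The induction of Lemma 2.2 therefore shows that $f^\tau$ satisfies the promise with $\tau'=\tau\sqrt{2(1+A')^m}$. Let $I_\tau$ be the interval of radius $2B\tau'$ around $\mathrm{Est}_{\tau'}(f^\tau)$, and let $I_0=\{f_\emptyset\}$.

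Suppose $\tau\ge\mathrm{SE}(f)$. A present face $c$ has
$$\partial_c\,\mathrm{sq}(M)(x)\le\mathrm{sq}(M)(x)\le\mathrm{SE}(f)^2,$$
so it causes no deletion. Deleting absent monomials changes neither $f(x)$ nor $\mathrm{SE}(f)$. By (7), $f(x)\in I_\tau$.

**Selecting the Scale.** We use the scale $0$ and the scales $2^j|f_b|$ for $b\ne\emptyset$ and integers $|j|\le2\log_2\Phi+1$. Let $\nu$ be the largest $|f_b|$ over present $b\neq\emptyset$, or $0$ if there is none. For present $c$,
$$\partial_cf(x)=\sum_{b\supseteq c}x^bf_b\qquad\text{and}\qquad f_c=\sum_{b\supseteq c}(-1)^{|b\setminus c|}x^b\,\partial_bf(x).$$
Hence $\Phi^{-1/2}\nu\le\mathrm{SE}(f)\le\Phi^{3/2}\nu$, and some scale $\tau^*$ lies in $[\mathrm{SE}(f),2\,\mathrm{SE}(f)]$. If $\mathrm{SE}(f)=0$, then $\nu=0$ and $f(x)\in I_0$.

Intersect the intervals from the largest scale downward, for as long as the intersection stays non-empty, and return a point of it. Both this point and $f(x)$ lie in $I_{\tau^*}$. This proves (3) and completes the induction, with $A_r=A_{r-1}^{Cm^3}$ for an absolute constant $C$.

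Appendix C counts the tests and deduces Theorems 1.5 and 1.6.

## 5 Lower Bounds

The first bound is a weighted form of the reconstruction attacks in [5, 11].

*Proof of Theorem 1.7.* Put $w_t=\partial_tq(\mathbf I)$. Since $q\ge0$, a type containing table $i$ contributes at most $V_i=\sum_{t\in R_i}w_t^2$ to (1). So we can fix a table $i$ with $V_i\ge2^{-m}\mathrm{SE}_q(\mathbf I)^2$.

Index distinct columns of a Hadamard matrix of order less than $2n$ by the tuples of $R_i$. For each row and each sign, take the query that restricts $q$ to the tuples having that sign in that row.

Keep each $t\in R_i$ according to an independent uniform bit $z_t$, and keep the other tables unchanged. Answers with error $\alpha$ give every Hadamard coefficient of $(w_tz_t)_t$ within $2\alpha$. Inverting the transform gives this vector within Euclidean distance $2\alpha$. Rounding then yields guesses for the bits such that the wrong guesses have $\sum w_t^2\le16\alpha^2$.

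By privacy, each guess is wrong with probability at least $0.9/(1+e)>0.24$. Taking expectations gives $0.24V_i\le16\alpha^2+0.1V_i$. Hence $\alpha\ge2^{-m/2}\mathrm{SE}_q(\mathbf I)/11$. ∎

**Foreign Keys.** Theorem 1.5 depends on the choice of neighbors made in [14]. It fails if deleting a tuple also deletes all tuples that refer to it.

By [2], a $(1,o(1/u))$-DP algorithm that, with probability $2/3$, estimates all column sums of a $u\times d$ binary matrix within $u/3$ requires $u\ge\sqrt d/\mathrm{polylog}\,d$. Here neighboring matrices differ in one row. Store the row names in a primary table, and store the positions of the ones in a table that refers to it. Each column sum is then a selection query with sampling error at most $\sqrt{3u}$.

For $d=u^2\,\mathrm{polylog}\,u$, $\epsilon=1/2$ and $\delta=o(1/u)$, error $u/3$ is therefore unattainable. Since we may take $n=u(d+1)$, the ratio to the sampling error must be at least $n^{1/6}/\mathrm{polylog}\,n$.

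## 6 Conclusions and Discussion

Up to the factors in $\widetilde O$, protecting individual tuples costs each query over a join no more accuracy than resampling the tables does. Three questions remain.

**The Overhead.** Our exponent $m^{O(m)}$ is far from practical, and it applies to $1/\epsilon$ as well as to the logarithms. We do not know whether the exponent must grow with $m$.

**Pure DP.** Lemma 2.1 controls the cost of the NO answers only with high probability. Our proof therefore does not cover $\delta=0$.

**Projections.** A distinct count over a join is not a polynomial of bounded degree, and resampling biases it. It is unclear what per-query guarantee to expect there.

## A Missing Proofs in Section 2

*Proof of Lemma 2.1.* Fix the analyst's randomness, and fix neighbors $x,x'$ that differ in $t$. Earlier outcomes determine the next test $s$. Let $Y$ indicate a YES, let $p=\Pr_x[Y=1]$, and let $\gamma=s(x')-s(x)=\pm\partial_ts(x)$. If $|\gamma|\le1$, the privacy loss of the test is
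$$Z=-\gamma Y+\ln\big(1+p(e^\gamma-1)\big)\le-\gamma Y+p(\gamma+\gamma^2).$$
Put $\nu=2\Lambda/\epsilon$ and $y=\nu\gamma$. If $|y|\le1/8$, then
$$\mathbb E\,e^{\nu Z-4y^2Y}\le\exp\Big(p\big(y+y^2+e^{-y-4y^2}-1\big)\Big)\le1.$$
The last step uses $e^z\le1+z+z^2$ and $|y+4y^2|\le\frac32|y|$.

The product of the factors $e^{\nu Z-4y^2Y}$ over the tests with $|y|\le1/8$ is thus a non-negative supermartingale. In a good run it includes every test. By Markov's inequality, with probability at least $1-\delta$ the run is good and
$$\sum Z\le4\nu\sum Y\gamma^2+\frac{\ln(2/\delta)}\nu\le\epsilon.$$
This implies $(\epsilon,\delta)$-DP. ∎

*Proof of Lemma 2.2.* By (4), $\partial_cf(x)\le2u+A\max_{b\supsetneq c}\partial_bf(x)$. Downward induction on $|c|$ gives $\partial_cf(x)\le2(1+A)^{m-|c|}u$. ∎

*Proof of Lemma 2.3.* By (3) and (1),
$$\|\hat J(f)-J(f)\|_c^2\le A^2\sum_{b\supseteq c}\ \sum_{b'\supsetneq b}x^{b'\setminus c}\,\omega^{2|b|}(\partial_{b'}f(x))^2\le\frac{2^mA^2}{\omega^2}\|J^\circ(f)\|_c^2.$$
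The factor $2^mA^2/\omega^2$ is at most $A^{-2}$. ∎

## B Missing Proofs in Section 3

Call a face *live* if it is contained in a combination now in the cell. A live face has no retired subface.

By (3), $\mathrm{Est}(0)=0$. So Center adds a monomial $X^b$ only if $F$ already has a monomial containing $b$. It follows that all monomials of $F$, of $g$ and of every update $\phi$ are live.

A repair at $c$ requires $\|\hat v\|_c>0$, and hence a monomial of $g$ containing $c$. So $c$ is live and avoids $S$. Thus all charged monomials are live as well.

*Proof of Lemma 3.3.* We use induction on the charges. Every charged $w$ has $\partial_cw(x)\le1$, and $\partial_cw=0$ if $c$ is retired. If $c$ is not retired, then either $\ell=0$, or the previous check and (4) give
$$\partial_c\ell(x)\le2\omega^{|S|-|c|}+4A\,\omega^{|S|-|c|-1}\le3\omega^{|S|-|c|}.$$
The new charge adds at most $\kappa\le\omega^{|S|-|c|}$. The second statement follows on dividing by $\kappa$. ∎

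*Proof of Lemma 3.4.* Let $w=\mathrm{sq}(M')$. We show by downward induction on $|b|\ge1$ that
$$(\partial_bF(x))^2\le\omega^{2m(r-|b|)}\,\partial_bw(x).\tag{8}$$
For $|b|=r$ this is an equality.

Suppose $|b|<r$ and $b$ is aligned. When $b$ is processed, the polynomial $\partial_bF$ is already final except for its constant term. So (3), the induction hypothesis and (2) give
$$(\partial_bF(x))^2\le A^2\sum_{b'\supsetneq b}x^{b'\setminus b}(\partial_{b'}F(x))^2\le2^mA^2\omega^{2m(r-|b|-1)}\partial_bw(x).$$
This implies (8).

Suppose $b$ is not aligned, and let $a'\ne\emptyset$ be its part in $S$. Every monomial of $F$ containing $a'$ contains an admitted face, so
$$\partial_bF(x)=\sum_{\text{admitted }a\supseteq a'}x^{a\setminus a'}\,\partial_{a\cup b}F(x).$$
Each admitted face was charged, so $\sum_ax^{a\setminus a'}\le\omega^{2m}$ by Lemma 3.3. Since $|a\cup b|>|b|$, the Cauchy–Schwarz inequality and (2) give (8).

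Summing (8) with (2) yields $\|J^\circ(F)\|_c^2\le2^m\omega^{2m^2}\partial_cw(x)\le K^2\partial_cw(x)$. The promise gives $\partial_cw(x)\le1$. ∎

*Proof of Lemma 3.6.* The operator $X^b\partial_b$ keeps exactly the monomials that contain $b$. The operator $\Pi$ maps $X^{a\cup e}$ to a multiple of $X^e$. The two therefore commute when $b$ avoids $S$. Since $F_1-\Pi F_1=F-g$,
$$\mu(X^b\partial_bF_1)=x^b\big(\partial_bF(x)-\partial_bg(x)\big).$$
The vector $\hat v$ is supported on non-empty faces that avoid $S$. So a repair at $c$ has margin $\eta x^c\langle\hat v,J^\circ(g)-J^\circ(F)\rangle_c$.

By (4), $\|\hat v\|_c\ge4K$. By Lemmas 2.3 and 3.4, the inner product is at least $\|\hat v\|_c(\|\hat v\|_c/2-K)\ge1$.

If line 3 is reached, Lemma 2.2 gives $\|\hat v\|^2\le32(1+A)^mK^2$. As $\mathrm{SE}(g)\le\|J^\circ(g)\|\le2\|\hat v\|$, (3) gives $|\hat g-g(x)|\le K^2$. A YES implies $\sigma(F(x)-\hat g)\ge\Lambda K^4$. The margin $\sigma(F(x)-g(x))/K^2$ is then at least $1$. ∎

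*Proof of Lemma 3.7.* We add a fourth statement:

- (d) Every update $\phi$ has $\|J(\partial_a\phi)\|_c\le1/K$ for all $a$ and $c$. Moreover, $\sum_\phi\|J(\partial_a\phi)\|^2\le1/100$ for every $a$.

Assume that (a)–(d) have held up to some update. We prove them after it. By (b), the total margin so far and every stake are at most $\Phi A$.

*Statement (c).* By Lemma 3.3, each non-empty face has had at most $\omega^{2m}/\eta$ repairs. Every other update has margin at least $\eta$, and no margin is negative. So at most $2\Phi K/\eta\le W^5-1$ updates precede this one. Note that
$$\log_2W^5=O(L+\log A)\le A/2-1,$$
because $A\ge C_0L$. Thus Lemma 3.2 applies to every phase.

*Statement (d).* For an update in line 3, Lemma 3.4 gives
$$\|J(\partial_a\phi)\|_c^2\le K^{-2}\,\partial_{a\cup c}\,\mathrm{sq}(M')(x)\le K^{-2}.$$
By Lemma 3.3, these updates contribute at most $K^{-2}\omega^{2m}\le1/K$ to the sum.

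For repairs, crude bounds suffice. We use that any derivative of $X^b\partial_{a\cup b}F$ at $x$ is either zero or a derivative of $F$ at $x$, and so has absolute value at most $K$.

- A block is a difference of two prefixes of a phase. By (a) and Lemma 2.3, the coordinates of its estimated jet have absolute value at most $12$. A bet has at most $A/2$ blocks, so $|y_a(b)|\le\Phi K$.
- For $b\neq\emptyset$ avoiding $S$, we have $\partial_bF_0=\partial_bF-\sum_aX^a\partial_{a\cup b}F$. With the definition of $\Pi$, this gives $|\partial_bg(x)|\le2\Phi K+(\Phi K)^3\le(\Phi K)^4$.
- Hence $|\hat v(b)|\le2\|J^\circ(g)\|_b\le(\Phi K)^5$.
- Hence a repair has $\|J(\partial_a\phi)\|_c\le\eta\,\Phi^{3/2}\omega^{2m}(\Phi K)^5K\le\eta W=W^{-3}$.

By (c), repairs contribute at most $W^5\cdot W^{-6}$ to the sum. This proves (d).

*Statement (a).* Let $d=J(\theta_a)$ before the update. If $a\cup c$ is retired, the update does not change $\|d\|_c$. Otherwise, either the phase is empty, or the last check found $\mathrm{Low}(\partial_c\mathcal E(\hat d))<A^{-2|c|}$. In the latter case, (4), Lemma 2.3 and (a) give
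$$\|d\|_c^2\le2\|\hat d\|_c^2\le2\big(2A^{-2|c|}+18A\cdot A^{-2|c|-2}\big)\le5A^{-2|c|}.$$
By (d), the new norm is at most $\sqrt5A^{-|c|}+1/K\le3A^{-|c|}$.

*Statement (b).* A phase ends only when $\|J(\theta_a)\|^2\ge1/2$. By Lemma 3.2 and (d), a finished phase with stake $h$ gains at least $h(1/8-1/200)\ge h/10$. The current phase loses at most $h_a/200$. The stakes of the finished phases sum to $h_a-1/\Phi$. Therefore
$$\sum_\phi\langle y_a,J(\partial_a\phi)\rangle\ge\frac{h_a}{20}-\frac1{10\Phi}.$$
By (a), each of the $1+\log_2(\Phi h_a)$ phases contributes at most $3$ to $\sum_\phi\partial_a\phi(x)$. So this sum is at most $O(L)+h_a/40$. Substituting both bounds into (6) proves (b). ∎

*Proof of Lemma 3.8.* We claim that a cell $(S,d)$ with $N$ present admitted faces retires at most $4^{-m}\omega^{|T|-|S|}N$ present faces of each type $T$. There are two rules for retirement.

First, by Lemma 3.6, every update has $w(x)\le\mu(\phi)$. Adding the charges for admissions and using Lemma 3.7(b),
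$$\ell(x)\le\kappa\big(O(NL)+1/10\big).$$
A face $c$ of type $T$ retired by a charge has $\partial_c\ell(x)\ge\omega^{|S|-|T|}\ge\kappa$. By (2), no such face is present if $N=0$. Otherwise, at most $O(\kappa NL)\,\omega^{|T|-|S|}$ are present.

Second, suppose $a\cup c$ is retired in line 2 of Algorithm 2. Then $\|J(\theta_a)\|_c^2\ge\frac12A^{-2|c|}$, and this norm stays fixed for the rest of the phase. Over the faces $c$ of one type,
$$\sum_cx^c\|J(\theta_a)\|_c^2\le\|J(\theta_a)\|^2\le9.$$
So one phase retires $a\cup c$ for at most $18A^{2|c|}$ present $c$ of that type. By Lemma 3.7(b), each $a$ has $O(L)$ phases. As $|c|=|T|-|S|\ge1$, this rule retires at most $O(NL/A)\,\omega^{|T|-|S|}$ present faces.

Since $A\ge C_0L$, the claim follows.

For $d\ge1$, let $N_{S,d}$ be the number of present faces of type $S$ retired at depth $d-1$. This bounds the number of present faces admitted by $(S,d)$. For $d=0$, let $N_{S,0}$ be the number admitted. Put
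$$\Psi_d=\sum_S\omega^{-|S|}N_{S,d}.$$
The claim gives $\Psi_{d+1}\le\Psi_d/2$, and $\Psi_0\le\omega^{-r}\Phi$. Hence $\Psi_{d^*}<\omega^{-r}$, so no present face is retired at depth $d^*-1$. Every discarded combination therefore contains an absent face. ∎

## C Missing Proofs in Section 4

*Proof of Theorem 1.5.* We answer each query by Est in degree $m$. In a good run the error is at most $A_m\,\mathrm{SE}_q(\mathbf I)$, where $A_m=(\Lambda/\epsilon)^{m^{O(m)}}$.

By Lemma 3.7(c), a call in degree $r$ in a good run takes $(\Phi A_r)^{O(1)}$ steps and calls in lower degree. The same holds for initializing the cells. So, as long as no test has violated goodness, the total number of steps is at most
$$k(\Phi A_m)^{O(1)}\le(C_0e^L)^{O(1)}.$$
If this limit is exceeded, the algorithm stops testing and answers $0$ from then on.

For large $C_0$, the run fails to be good with probability at most
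$$(C_0e^L)^{O(1)}e^{-C_0L}\le e^{-2L}\le\min\{\beta,\delta/2\}.$$
This proves accuracy. Privacy follows from Lemmas 2.1 and 3.5. ∎

*Proof of Theorem 1.6.* Let $A=A_m$ and $\omega=A^3$. For each query $q$, compute $\mathrm{Est}(q)$, the vector $\hat v=\hat J^\circ(q)$, and $u_q=\max_c\mathrm{Low}(\partial_c\mathcal E(\hat v))$. This takes $O(\Phi k)$ calls, so the preceding proof applies with $L$ larger by a constant factor. By Lemmas 2.2 and 2.3,
$$\frac{u_q}{2\omega^{2m}}\le\mathrm{SE}^+_q(\mathbf I)^2\le4(1+A)^mu_q.$$
By linear programming, find $\mathbb F\ge0$ such that every query satisfies
$$\Big|\sum_{\vec t}q(\vec t)\,\mathbb F(\vec t)-\mathrm{Est}(q)\Big|\le2A(1+A)^{m/2}\sqrt{u_q},$$
and output $0$ if there is none. This is post-processing. In a good run, $\mathbb F(\vec t)=\prod_iR_i(t_i)$ is feasible by (3). Every feasible solution then has error $\widetilde O(\mathrm{SE}^+_q(\mathbf I))$ on $q$.

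For $q\ge0$, (2) gives $\mathrm{SE}^+_q(\mathbf I)^2\le2^m\Delta(q)\max\{q(\mathbf I),\Delta(q)\}$.

Now let $q$ be a selection query. Fixing a face $c\neq\emptyset$ fixes all attributes that its tables share with the other tables. So $\partial_cq(\mathbf I)$ is at most the maximum boundary query [14] of the other tables of $\mathbf I_q$. Take $\mathbf s$ in the definition of residual sensitivity [8, 14] to be the indicator of all but one of the tables of $c$. This shows that the boundary query is $O(\mathrm{RS}(\mathbf I_q))$ for any bounded smoothing parameter. Thus $\Delta(q)=O(\mathrm{RS}(\mathbf I_q))$, and $q(\mathbf I)=\mathrm{count}(\mathbf I_q)$. ∎
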